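# Exact Regret Rates for Perturbed-Regularized Leaders under Long-term Non-convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Follow the Perturbed-Regularized-Leader (FTPRL) method of Pan, Xu and Huang tracks the minimax value of a non-convex Lagrangian with bounded multipliers against an oblivious adversary. Its reported average regret is $O(T^{-1/9})$. We determine how far this can be improved by any scheme that plays an exact global minimax point of the past Lagrangians after adding a convex primal term and an arbitrary dual term, both independent of the data. In fixed dimension, the answer has two parts: 1) with deterministic dual terms, as in FTPRL, the best rate is $\Theta(T^{-1/4})$ for bounded Lipschitz data and $\Theta(T^{-1/3})$ for smooth data on a convex set; 2) with random dual terms and $I$ constraints, scaled to keep the Lagrangian bounded, each rate is replaced by its minimum with $I^{1/4}T^{-1/2}$. The lower bounds hold already for one decision variable. The upper bounds use one oracle call per period.

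**Keywords:** Online learning, Long-term constraints, Regret lower bound, Random perturbation, Global minimax point

## 1 Introduction

We consider a learner who acts for $T$ periods in a compact set $\mathcal X\subseteq\{x\in\mathbb R^d:\|x\|_1\le1\}$. After each decision, a target function $f_t$ and constraint functions $c_{1t},\dots,c_{It}$ are revealed. None of them need be convex. The hindsight problem is

$$\min_{x\in\mathcal X}\ \frac1T\sum_{t=1}^Tf_t(x)\qquad\text{s.t.}\qquad\frac1T\sum_{t=1}^Tc_{it}(x)\le b_i,\quad i=1,\dots,I.\tag{1}$$

Pan, Xu and Huang [1] let the learner also choose multipliers $\gamma\in[0,y_{\max}]^I$, and compare its total Lagrangian cost with the minimax value of the total Lagrangian. Their FTPRL algorithm adds a random linear primal term and a logarithmic dual regularizer to the past Lagrangians. They argue that the exponent $1/9$ is optimal within their analysis, and they suggest a different regularizer or a sharper primal estimate as ways to improve it. This paper finds the exact limit of such improvements.

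To fix units, put $y=\gamma/y_{\max}$ and rename $Iy_{\max}(c_{it}-b_i)$ as $c_{it}$, so that all thresholds become zero. For fixed $I$ and $y_{\max}$ this only changes constants. All statements about the dependence on $I$ refer to these units.

**Assumption 1.** Problem (1) is feasible. Every $f_t$ and $c_{it}$ is bounded by $1$ in absolute value and is $1$-Lipschitz in $\|\cdot\|_1$.

**Assumption 2.** The functions are fixed before play begins, and $T$ is known.

We write $\mathcal C_1$ for this class of instances. In the smooth subclass $\mathcal C_2$, the set $\mathcal X$ is convex with non-empty interior, and each function $\phi$ of the instance satisfies $\|\nabla\phi(x)-\nabla\phi(x')\|_\infty\le\|x-x'\|_1$.

### 1.1 Prior Work

Mannor et al. [2] showed that the constrained hindsight optimum is in general unattainable under adversarial long-term constraints. Later non-convex results therefore use other criteria, such as a fraction of the optimum (Castiglioni et al. [3]) or KKT residuals (Zhang et al. [4]). The two-sided criterion used here comes from Rivera Cardoso et al. [5]. They obtained average regret $\tilde O(T^{-1/2})$ for convex-concave games with a regularized leader. Pan et al. [1] carried the criterion to non-convex Lagrangians, and theirs is the closest work to ours.

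Without constraints, Agarwal et al. [6] obtained $O(T^{-1/3})$ from a random linear perturbation, and Suggala and Netrapalli [7] improved this to $O(T^{-1/2})$. Thus each ingredient of FTPRL attains the exponent $1/2$ in its own setting. We show that their combination cannot.

Lower bounds for perturbed leaders are known for linear losses. Cohen and Hazan [8] found a loss of order (dimension)$^{1/4}$ for a class of coordinatewise i.i.d. noises. Negrea et al. [9] treated isotropic Gaussian noise with any predetermined variance schedule. These separations concern the dimension, whereas ours changes the exponent of $T$ at $d=I=1$.

We borrow two ideas. The analysis of a perturbed leader through a smoothed potential is due to Abernethy et al. [10]. Hiding a random direction from the noise appears in the smoothing lower bound of Kornowski and Shamir [11], which matches the square-root-of-dimension cost of randomized smoothing (Duchi et al. [12]).

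### 1.2 Main Contributions of the Paper

Our contributions, under Assumptions 1–2 and in fixed dimension, are as follows.

1. **Lower bound.** No data-independent convex primal perturbation, combined with any predetermined sequence of dual regularizers, beats $T^{-1/4}$ on $\mathcal C_1$ or $T^{-1/3}$ on $\mathcal C_2$.
2. **Matching guarantee.** Exponential noise and a logarithmic regularizer, the ingredients of [1], attain both rates after retuning.
3. **Exact value of dual randomization.** Gaussian noise on the constraint budgets gives $O(I^{1/4}T^{-1/2})$. No data-independent random dual term, combined with a convex primal term, beats the smaller of this rate and the one in item 1.

### 1.3 Outline of the Paper

Section 2 defines the regret and the class of schemes. Section 3 states the algorithm and the theorems, and Section 4 proves them. Section 5 concludes with open questions.

## 2 Regret Formulation

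On $\mathbb R^I$ we use $\langle y,c\rangle=\frac1I\sum_iy_ic_i$ and $\|y\|=\langle y,y\rangle^{1/2}$. A subscript $1{:}t$ denotes a sum over the first $t$ periods. With $\mathcal Y=[0,1]^I$ and $c_t=(c_{it})_{i\le I}$, let

$$L_t(x,y)=f_t(x)+\langle y,c_t(x)\rangle,\qquad V_t=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}L_{1:t}(x,y).$$

This is the bounded-multiplier benchmark used in the analysis of [1]. The Expected Static Average (ESA) regret and its weak form (WESA) are

$$\mathfrak R_T=\frac1T\,\mathbb E\Big|\sum_{t=1}^TL_t(x_t,y_t)-V_T\Big|,\qquad \mathfrak R_T^W=\frac1T\Big|\mathbb E\sum_{t=1}^TL_t(x_t,y_t)-V_T\Big|.$$

Since $\mathfrak R_T^W\le\mathfrak R_T$, we bound WESA regret from below and ESA regret from above.

A *global minimax point* [13] of a function $S$ is a pair $(x^*,y^*)$ in which $x^*$ minimizes $\max_yS(\cdot,y)$ and $y^*$ maximizes $S(x^*,\cdot)$.

**Definition 1** (Leader scheme). A leader scheme draws a sequence $(p_t,r_t)_{t\le T}$ independently of the data. Here $p_t$ is continuous and convex on the convex hull of $\mathcal X$, and $r_t$ is continuous on $\mathcal Y$. In period $t$ the scheme plays a global minimax point of

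$$L_{1:t-1}(x,y)+p_t(x)+r_t(y).$$

Ties may be broken by any measurable rule that uses past data and internal randomness. The scheme is *dual-deterministic* if the $r_t$ are not random.

The joint law of the added terms is arbitrary and may depend on $T$, $I$ and $\mathcal X$. The definition covers FTPRL with any noise law and any regularizer schedule, as well as convex primal regularizers like those of [5].

FTPRL can also match its cost to the average cost of $M$ sampled leaders. Its expected cost is then that of a uniformly chosen sample, so a WESA lower bound applies for every $M$.

## 3 The Algorithm and Main Results

The following leader scheme attains all our upper bounds.

> **Algorithm 1** (Retuned FTPRL with optional budget noise)
>
> Parameter: $\lambda>0$. For $t=1,\dots,T$:
>
> 1. Draw a fresh $\theta_t\in\mathbb R^d$ with independent exponential coordinates of mean $\lambda$.
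> 2. With budget noise, draw a fresh $\sigma_t\sim\mathcal N(0,\lambda^2\mathrm{Id}_I)$. Otherwise set $\sigma_t=0$.
> 3. Using a fixed tie-breaking rule, play a global minimax point of
> $$L_{1:t-1}(x,y)-\theta_t^\top x+\langle y,\sigma_t\rangle+\frac{4\lambda}{I}\sum_{i\le I}\log(1+y_i).$$

Put $\alpha_k=k/(2k+2)$, so that $\alpha_1=1/4$ and $\alpha_2=1/3$. Unless $d$ is declared fixed, asymptotic notation hides only absolute constants.

**Theorem 1.** *There are absolute constants $c_0,T_0>0$ with the following property. Let $\mathcal X=[0,1]$, $k\in\{1,2\}$, $I\ge1$ and $T\ge T_0$. Every leader scheme has an instance in $\mathcal C_k$ on which*

$$\mathfrak R_T^W\ge c_0\min\{T^{-\alpha_k},\,I^{1/4}T^{-1/2}\}.$$

*Every dual-deterministic leader scheme has an instance in $\mathcal C_k$ on which $\mathfrak R_T^W\ge c_0T^{-\alpha_k}$.*

**Theorem 2.** *Algorithm 1 satisfies $\mathfrak R_T=O((1+\log d)\lambda/T)$ in each of these cases:*

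*(i) on $\mathcal C_1$, without budget noise, for $\lambda=d^{1/2}T^{3/4}$;*

*(ii) on $\mathcal C_2$, without budget noise, for $\lambda=(dT)^{2/3}$;*

*(iii) on $\mathcal C_1$, with budget noise, for $\lambda=d\,I^{1/4}T^{1/2}$.*

**Remark 1** (Implications of Theorems 1 and 2).

*(i) Exact rates.* Theorem 1 extends to every $d$. Take $\mathcal X=\{x\ge0:\|x\|_1\le1\}$ and data that depend only on the first coordinate. Minimizing $p_t$ over the other coordinates gives a leader scheme on $[0,1]$. For fixed $d$, the best worst-case ESA regret of a leader scheme therefore has the following order.

| Data | Deterministic dual terms | Random dual terms allowed |
|---|---|---|
| Lipschitz ($\mathcal C_1$) | $T^{-1/4}$ | $\min\{T^{-1/4},I^{1/4}T^{-1/2}\}$ |
| Smooth ($\mathcal C_2$) | $T^{-1/3}$ | $\min\{T^{-1/3},I^{1/4}T^{-1/2}\}$ |

*(ii) Dependence on $d$.* We have not optimized the powers of $d$. However, a vanishing bound that is logarithmic in $d$, as stated in [1], cannot hold with a constant independent of $d$.

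Indeed, for $d=T$ a volume argument gives $2^T$ points of the $\ell_1$ ball at mutual distance at least $1/2$. Label them by the vectors $s\in\{\pm1\}^T$. Let $f_t$ be a fair random sign times a fixed bounded $1$-Lipschitz extension of $s\mapsto s_t/4$, and let $c_t=0$. Every online learner has expected total cost zero, while $V_T\le-T/4$.

## 4 Regret Analysis

Sections 4.1–4.5 prove Theorem 1, and Sections 4.6–4.7 prove Theorem 2.

The plan for the lower bound is as follows. A scheme with cumulative regret of order $N$ must usually add terms of scale at most $N$. The adversary spends half of the horizon building a constraint that oscillates with amplitude of order $N$ and period $\delta\asymp(N/T)^{1/k}$. Its crests and troughs call for opposite multipliers, but a convex primal term typically separates them by only $O(N\delta^2)$. The multiplier therefore flips when the constraint level crosses a narrow window. A random walk held in a window of width $w$ then forces cumulative regret of order $T/w$.

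### 4.1 Reducing to a Scalar Multiplier

Scaling the data and the added terms by a common factor scales the regret by that factor. For Theorem 1 we may therefore replace the bound $1$ in the definition of $\mathcal C_k$ by $2$.

Fix a leader scheme. Let $R$ be the larger of $1$ and the supremum of $T\mathfrak R_T^W$ over this class. Put

$$n=\lfloor T/2\rfloor,\qquad N=\lceil1000R\rceil.$$

We assume $N\le10^{-8}n$, since otherwise the theorem is immediate.

Take $v\in\{\pm1\}^I$ and smooth scalar functions $g_t,u_t$ whose derivatives of orders $0,\dots,k$ are bounded by $1$. Set $c_t=2u_tv$ and $f_t=g_t-\langle\mathbf 1,v\rangle u_t$. Then

$$L_t(x,y)=g_t(x)+q(y)u_t(x),\qquad q(y)=\langle2y-\mathbf 1,v\rangle,\qquad V_t=\min_x\{g_{1:t}(x)+|u_{1:t}(x)|\},$$

because $q$ ranges over $[-1,1]$. The instance is feasible whenever $u_{1:T}$ has a zero.

The function $h_t(s)=\max_y\{sq(y)+r_t(y)\}$ is convex and $1$-Lipschitz. With $q_t=q(y_t)$, the scheme satisfies

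$$x_t\in\arg\min_x\{g_{1:t-1}(x)+p_t(x)+h_t(u_{1:t-1}(x))\},\qquad q_t\in\partial h_t(u_{1:t-1}(x_t)).\tag{2}$$

Suppose that both $u_{1:n}$ and $u_{1:T}$ have zeros. Comparing the instance with its copy whose data vanish after period $n$ gives

$$\Big|\mathbb E\sum_{t>n}L_t(x_t,y_t)-(V_T-V_n)\Big|\le2R.\tag{3}$$

### 4.2 Bounding the Size of the Added Terms

With primes denoting right derivatives, call $(p_t,h_t)$ *tame* if

$$p_t'(1/4)\ge-N,\qquad p_t'(3/4)\le N,\qquad h_t'(N)\ge1/2,\qquad h_t'(-N)\le-1/2.\tag{4}$$

**Lemma 1** (Tameness). *For every $v$, the average over $n<t\le2n$ of $\mathbb P((p_t,h_t)\text{ is not tame})$ is at most $4/200+4N/n$.*

*Proof.* It suffices to show that each condition in (4) has failure probability above $1/200$ in fewer than $N$ of these periods. Suppose there are $N$ such periods for some condition, and call them test periods. All data not specified below are zero.

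For the first condition, use $g_t(x)=x$ in the test periods, so that $V_T=0$. In a test period, $x_t$ minimizes $jx+p_t(x)$ for some $0\le j<N$. When the condition fails, this function strictly decreases on $[0,1/4]$, so the cost is at least $1/4$. Costs are always nonnegative. The expected total thus exceeds $N/800>R$, a contradiction. For the second condition, use $g_t(x)=1-x$ in the same way.

For the third condition, use $g_t(x)=x$ for $t\le n$, and $u_t(x)=1-x$ in the test periods. Then $V_n=0$ and $V_T=\min_x\{nx+N(1-x)\}=N$. The point $x=1$ is always feasible.

In a test period, $u_{1:t-1}(x_t)<N$, so (2) gives $q_t\le h_t'(N)$. The cost $q_t(1-x_t)$ is always at most $1$, and it is at most $1/2$ when the condition fails. The left side of (3) therefore exceeds $N/400>2R$, a contradiction. For the fourth condition, use $u_t(x)=x-1$ and $q_t\ge h_t'(-N)$. ∎

### 4.3 Bounding the Effect of the Primal Term

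Set

$$B=9N,\qquad\kappa=1000N,\qquad\delta=4\pi(4B/n)^{1/k},\qquad\omega=2\kappa\delta^2.$$

Our assumption on $N$ gives $\delta\le1/100$ and $\omega\le N/5$.

**Lemma 2** (Flat interval). *Let $p$ be continuous and convex on $[0,1]$, with $p'(1/4)\ge-N$ and $p'(3/4)\le N$. Draw $a$ uniformly from $[3/8,5/8]$ and put $\phi_a(x)=\frac\kappa2(x-a)^2+p(x)$. With probability at least $0.984$, there is an interval of length $\delta$ in $[0,1]$ on which $\phi_a\le\min\phi_a+\omega$.*

*Proof.* Extend $p$ by $+\infty$ outside $[0,1]$. The proximal map $\chi(a)=\arg\min\phi_a$ is nondecreasing and $1$-Lipschitz. Hence $e(a)=a-\chi(a)$ is nondecreasing. Since $\kappa e(a)\in\partial p(\chi(a))$, monotonicity of $\partial p$ gives $|e(a)|\le N/\kappa$ for $a\in(1/4,3/4)$. Therefore

$$\int_{3/8}^{5/8}[e(a+2\delta)-e(a)]\,da=\int_{5/8}^{5/8+2\delta}e-\int_{3/8}^{3/8+2\delta}e\le\frac{4\delta N}{\kappa}.$$

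By Markov's inequality, $e(a+2\delta)-e(a)\le\delta$ except with probability at most $16N/\kappa=0.016$.

For such $a$ we have $\chi(a+2\delta)\ge\chi(a)+\delta$. Each $x\in[\chi(a),\chi(a)+\delta]$ then minimizes $\phi_{a'}$ for some $a'\in[a,a+2\delta]$. The difference $\phi_a-\phi_{a'}$ is affine with slope $\kappa(a'-a)$. Thus

$$\phi_a(x)-\phi_a(\chi(a))\le\kappa(a'-a)(x-\chi(a))\le2\kappa\delta^2.\qquad∎$$

We call $p$ *flat at $a$* when the interval of Lemma 2 exists.

### 4.4 Constructing a Sharp Switch in the Dual Direction

In the first $n$ periods, use identical data whose sums are

$$u_{1:n}(x)=B\cos\frac{2\pi x}{\delta},\qquad g_{1:n}(x)=\frac\kappa2(x-a)^2-2B\cos^2\frac{2\pi x}{\delta}.\tag{5}$$

Their derivatives of orders $0,\dots,k$ are bounded by $\kappa+2B(4\pi/\delta)^k=\kappa+n/2\le n$, as required.

After period $n$ we use $g_t=0$ and constant functions $u_t\in\{-1,0,1\}$. The level $\xi_t=\sum_{n<j\le t}u_j$ will always satisfy $|\xi_t|\le7N<B$. Hence $u_{1:t}$ has a zero for every $t\ge n$, and (3) applies.

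**Lemma 3** (Switch). *Let $t>n$ and let $(p_t,h_t)$ be tame. Then $D_t(\xi)=h_t(\xi+B)-h_t(\xi-B)$ has a unique zero $z_t$ in $(-8N,8N)$, and $|z_t|\le|D_t(0)|\le6N$. If also $p_t$ is flat at $a$ and $|\xi_{t-1}|\le7N$, then*

$$\xi_{t-1}<z_t-\omega\ \Rightarrow\ q_t\ge\tfrac12,\qquad\xi_{t-1}>z_t+\omega\ \Rightarrow\ q_t\le-\tfrac12.$$

*Proof.* By (4), $D_t$ has slope at least $1$ on $(-8N,8N)$. Both $h_t(B)-h_t(N)$ and $h_t(-B)-h_t(-N)$ lie in $[4N,8N]$, and $|h_t(N)-h_t(-N)|\le2N$. So $|D_t(0)|\le6N$, and the first claim follows.

Write $\xi=\xi_{t-1}$ and $\psi(s)=-2s^2/B+h_t(s+\xi)$ for $s\in[-B,B]$. By (2) and (5), $x_t$ minimizes $\phi_a(x)+\psi(u_{1:n}(x))$, where $\phi_a$ is formed from $p_t$. On the flat interval, $u_{1:n}$ takes every value in $[-B,B]$. Hence $s=u_{1:n}(x_t)$ satisfies $\psi(s)\le\min\psi+\omega$.

Let $s^*\in\{\pm B\}$ be an endpoint nearest to $s$. Since $h_t$ is $1$-Lipschitz,

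$$\psi(s)-\psi(s^*)\ge\frac{2(B^2-s^2)}B-(B-|s|)\ge B-|s|.$$

It follows that $|s-s^*|\le\omega$ and $\psi(s^*)\le\min\psi+\omega$.

If $\xi<z_t-\omega$, then $\psi(B)-\psi(-B)=D_t(\xi)<-\omega$, which forces $s^*=B$. Then $s+\xi\ge9N-N/5-7N>N$, so $q_t\ge1/2$ by (2) and (4). The other case is symmetric. ∎

An oblivious adversary must predict $z_t$ without seeing the draws. The accuracy it can achieve is

$$\rho=0\ \text{ for dual-deterministic schemes},\qquad\rho=\min\{6N,\,30B/\sqrt I\}\ \text{ otherwise}.$$

**Lemma 4** (Locating the switch). *There exist $v$, $a$, a set $J\subseteq\{n+1,\dots,2n\}$ with $|J|\ge n/2$, and non-random numbers $\hat z_t$ with $|\hat z_t|+\rho\le6N$, such that for every $t\in J$ the event*

$$E_t=\{(p_t,h_t)\text{ is tame},\ p_t\text{ is flat at }a,\ |z_t-\hat z_t|\le\rho\}$$

*has probability at least $9/10$.*

*Proof.* Draw $v$ and $a$ uniformly, independently of each other and of the scheme.

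In the dual-deterministic case, $h_t$ is determined by $v$. Let $\hat z_t$ be the zero of $D_t$ in $(-8N,8N)$ if $h_t$ satisfies the last two conditions in (4). Otherwise let $\hat z_t=0$.

In the general case, let $\hat z_t=0$. For fixed $r_t$, the quantity $D_t(0)=h_t(B)-h_t(-B)$ is an odd function of $v$, so it has mean zero. Flipping one coordinate of $v$ changes it by at most $4B/I$.

A function of independent variables with bounded differences $\beta_i$ has variance at most $\frac14\sum_i\beta_i^2$ (Efron–Stein; see [14]). The variance of $D_t(0)$ is thus at most $4B^2/I$. Chebyshev's inequality gives $\mathbb P(|D_t(0)|>30B/\sqrt I)<1/200$.

In both cases, Lemmas 1–3 bound the average of $\mathbb P(E_t^c)$ over $v$, $a$ and $n<t\le2n$ by

$$\frac4{200}+\frac{4N}n+0.016+\frac1{200}<\frac1{20}.$$

Fix $v$ and $a$ for which the average over $t$ is below $1/20$. Then $\mathbb P(E_t^c)\le1/10$ for at least half of these periods. ∎

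### 4.5 Bridging the Switch and the WESA Regret

Fix the objects of Lemma 4 and put $w=1+\rho+\omega$. Then $|\hat z_t|+w<7N$.

Before play, the adversary draws independent fair signs $\epsilon_t$. For $t>n$ outside $J$, it sets $u_t=0$. For $t\in J$, it sets

$$u_t=\begin{cases}\epsilon_t,&|\xi_{t-1}-\hat z_t|\le w,\\ \operatorname{sign}(\hat z_t-\xi_{t-1}),&\text{otherwise.}\end{cases}$$

Call a period of the second kind a *push*. The level is an integer, and at $\pm7N$ it can only move inward. Hence $|\xi_t|\le7N$ throughout.

**Lemma 5** (Number of pushes). *With $m=\lceil1000w^2\rceil$, the expected number of pushes is at least $\frac w2\lfloor n/(4m)\rfloor$.*

*Proof.* The set $J$ contains $\lfloor n/(4m)\rfloor$ disjoint blocks of $2m$ consecutive elements. Fix a block $t_0<\dots<t_{2m-1}$ and condition on its initial level $\xi^0$. Let $Z_j=\epsilon_{t_0}+\dots+\epsilon_{t_{j-1}}$. Let $A$ count the indices $m\le j<2m$ for which

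$$|\xi^0+Z_j-\hat z_{t_j}|\le3w.$$

Every atom of $Z_j$ has mass at most $j^{-1/2}$. Each index is therefore counted with probability at most $(6w+1)/\sqrt m<1/4$. By Markov's inequality, $\mathbb P(A\ge m/2)\le1/2$.

Suppose the block has at most $w$ pushes. Then the level just before $t_j$ is within $2w$ of $\xi^0+Z_j$. So every non-push period among the last $m$ is counted, and $A\ge m-w\ge m/2$. The block therefore has more than $w$ pushes with probability at least $1/2$. ∎

*Proof of Theorem 1.* In a non-push period of $J$, the sign $u_t$ is independent of $q_t$ and of the past. Such periods contribute zero expected cost.

Whether $t$ is a push depends only on the adversary's signs, so it is independent of $E_t$. In a push, Lemma 3 gives $q_tu_t\ge1/2$ on $E_t$, and $q_tu_t\ge-1$ always. The conditional expected cost of a push is thus at least $0.9\cdot\frac12-0.1>\frac13$.

Moreover, $|V_T-V_n|\le|\xi_T|\le7N$. Averaging (3) over the signs and using Lemma 5, we obtain

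$$\frac w6\Big\lfloor\frac n{4m}\Big\rfloor\le7N+2R\le8N.$$

Since $1\le w\le7N$, this gives $n\le4m\cdot55N/w=O(Nw)$. Substituting $w=1+\rho+\omega$ yields

$$n=O\big(N+N^2I^{-1/2}+N^{2+2/k}n^{-2/k}\big),$$

where the middle term is absent for dual-deterministic schemes. One of the terms must be $\Omega(n)$. Hence

$$N=\Omega\big(\min\{I^{1/4}n^{1/2},\,n^{1-\alpha_k}\}\big)$$

in general, and $N=\Omega(n^{1-\alpha_k})$ for dual-deterministic schemes.

Finally, $N\le1001R$. For large $T$ these bounds force $R>1$, so $R$ is the supremum of $T\mathfrak R_T^W$. Dividing by $T$ completes the proof. ∎

### 4.6 Bounding the ESA Regret by the Curvature of a Potential

We now turn to Algorithm 1, with the original bound $1$ on the data. Let

$$H(s)=\max_{0\le y\le1}\{sy+4\lambda\log(1+y)\}.$$

The maximizer is $H'(s)\in[0,1]$. By strong concavity, $H'$ is nondecreasing and $1/\lambda$-Lipschitz.

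Fix $t$ and write $f=f_t$, $c=c_t$, $\theta=\theta_t$ and $\sigma=\sigma_t$. For $\tau\in[-1,1]$, put $F=f_{1:t-1}+\tau f$ and $C=c_{1:t-1}+\tau c$. Define

$$\Phi(x)=F(x)+\frac1I\sum_iH(C_i(x)+\sigma_i)-\theta^\top x,\qquad W_t(\tau)=\mathbb E\min_x\Phi(x).$$

To differentiate $W_t$, we approximate it. For $\beta>0$, replace $H$ in $\Phi$ by its convolution $H_\beta$ with a smooth probability density supported on $[-1/\beta,1/\beta]$, and call the result $\Phi_\beta$. Then $0\le H_\beta'\le1$ and $0\le H_\beta''\le1/\lambda$.

Let $\mu$ be a probability measure with support $\mathcal X$, uniform in case (ii). Set

$$W^\beta(\tau)=-\frac1\beta\,\mathbb E\log\int e^{-\beta\Phi_\beta}\,d\mu,\qquad d\nu\propto e^{-\beta\Phi_\beta}\,d\mu.$$

By dominated convergence, $W^\beta\to W_t$ pointwise as $\beta\to\infty$. Below, bars, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the probability measure $\nu$, while $\mathbb E$ refers to $(\theta,\sigma)$. Put

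$$y_i(x)=H_\beta'(C_i(x)+\sigma_i),\qquad\eta_i(x)=H_\beta''(C_i(x)+\sigma_i),\qquad\ell(x)=f(x)+\langle y(x),c(x)\rangle.$$

For fixed $\beta$, all derivatives in $\tau$, $\theta$ and $\sigma$ used below are bounded. This justifies differentiating under $\mathbb E$ and integrating by parts.

**Lemma 6.** *Suppose $1/\lambda+\mathbb E[\beta\operatorname{Var}\ell]\le K$ for all $t$, $\tau$ and $\beta$. Then*

$$T\mathfrak R_T\le\frac{TK}2+2(5+\log d)\lambda+2\sqrt T.$$

*Proof.* Differentiating twice gives

$$(W^\beta)''=\mathbb E\Big[\frac1I\sum_i\overline{\eta_ic_i^2}-\beta\operatorname{Var}\ell\Big]\in[-K,K].$$

In the limit, $W_t+K\tau^2/2$ is convex and $W_t-K\tau^2/2$ is concave. Thus $W_t$ is differentiable at $0$, and $|W_t(1)-W_t(0)-W_t'(0)|\le K/2$.

Evaluating $\Phi$ at the played point $x_t$ shows that, for both signs of $\tau$,

$$W_t(\tau)\le W_t(0)+\tau\,\mathbb EL_t(x_t,y_t)+\frac{\tau^2}{2\lambda}.$$

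Hence $W_t'(0)=\mathbb EL_t(x_t,y_t)$. Since $W_t(1)=W_{t+1}(0)$, the expected total cost is within $TK/2$ of $W_T(1)-W_1(0)$.

The added terms have expected supremum norm at most $\mathbb E\|\theta\|_\infty+\lambda+4\lambda\log2\le(5+\log d)\lambda$. This bounds both $|W_T(1)-V_T|$ and $|W_1(0)|$.

Finally, the period costs are independent and lie in $[-2,2]$. Their sum therefore has standard deviation at most $2\sqrt T$. ∎

### 4.7 Bounding the Primal and Dual Complexity

Define

$$\Delta_x=\frac\beta2\iint\|x-x'\|_1^2\,d\nu\,d\nu,\qquad\Delta_y=\frac\beta2\iint\|y(x)-y(x')\|^2\,d\nu\,d\nu.$$

**Lemma 7** (Primal complexity). *We have $\mathbb E\Delta_x\le2d^2/\lambda$ and $\beta\operatorname{Var}\ell\le8\Delta_x+2\Delta_y$.*

*Proof.* For the coordinate $x_j$, we have $\beta\operatorname{Var}x_j=\partial\bar x_j/\partial\theta_j$. So $\bar x_j\in[-1,1]$ is nondecreasing in $\theta_j$. The density of $\theta_j$ is at most $1/\lambda$, which gives $\mathbb E[\beta\operatorname{Var}x_j]\le2/\lambda$. The first claim follows from $\Delta_x\le d\beta\sum_j\operatorname{Var}x_j$.

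The second claim follows from $|\ell(x)-\ell(x')|\le2\|x-x'\|_1+\|y(x)-y(x')\|$. ∎

**Lemma 8** (Dual complexity).

*(i) On $\mathcal C_1$, $\Delta_y\le(T/\lambda)^2\Delta_x$.*

*(ii) On $\mathcal C_2$, $\Delta_y\le(d+2T\Delta_x)/\lambda$.*

*(iii) On $\mathcal C_1$ with budget noise, $\mathbb E[\beta\operatorname{Var}\ell]=O(d^2\sqrt I/\lambda)$.*

*Proof.* **Case (i).** Each $C_i$ is $T$-Lipschitz, so each $y_i$ is $T/\lambda$-Lipschitz.

**Case (ii).** Taylor's inequality for $F$ and the $C_i$ gives

$$\nabla\Phi_\beta(x)^\top(x-x')\ge F(x)-F(x')+\langle y(x),C(x)-C(x')\rangle-\theta^\top(x-x')-T\|x-x'\|_1^2.$$

Add the same inequality with $x$ and $x'$ exchanged. Since $H_\beta'$ is nondecreasing and $1/\lambda$-Lipschitz,

$$(\nabla\Phi_\beta(x)-\nabla\Phi_\beta(x'))^\top(x-x')\ge\lambda\|y(x)-y(x')\|^2-2T\|x-x'\|_1^2.$$

Integrating against $\frac\beta2\,\nu\otimes\nu$ yields

$$\lambda\Delta_y-2T\Delta_x\le\beta\int\nabla\Phi_\beta(x)^\top(x-\bar x)\,d\nu.$$

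The field $(x-\bar x)e^{-\beta\Phi_\beta(x)}$ has nonnegative outward flux through $\partial\mathcal X$, because $\mathcal X$ is convex and contains $\bar x$. By the divergence theorem, the right side is at most $d$.

**Case (iii).** Write $\partial_i=\partial/\partial\sigma_i$. Since $\partial_i\Phi_\beta=y_i/I$,

$$\partial_i\bar y_j=\mathbf 1_{\{i=j\}}\bar\eta_i-\frac\beta I\operatorname{Cov}(y_j,y_i),\qquad\partial_i\bar c_j=-\frac\beta I\operatorname{Cov}(c_j,y_i).\tag{6}$$

In particular, $\Delta_y=\sum_i(\bar\eta_i-\partial_i\bar y_i)$. Gaussian integration by parts gives $|\mathbb E\partial_i\bar y_i|=\lambda^{-2}|\mathbb E[\sigma_i\bar y_i]|\le1/\lambda$. Therefore

$$\mathbb E\Delta_y\le2I/\lambda.\tag{7}$$

Next, write $\ell=f+\langle y,c-\bar c\rangle+\langle y,\bar c\rangle$. Both $\beta\operatorname{Var}f$ and $\beta\int\|c-\bar c\|^2d\nu$ are at most $\Delta_x$. Hence

$$\beta\operatorname{Var}\ell\le6\Delta_x+3\beta\operatorname{Var}\langle y,\bar c\rangle.\tag{8}$$

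To bound the last term, let $\zeta=\langle\bar y,\bar c\rangle\in[-1,1]$. By (6),

$$\sum_i\partial_i(\zeta\bar c_i)=\frac1I\sum_i\bar\eta_i\bar c_i^{\,2}-\beta\operatorname{Var}\langle y,\bar c\rangle-\beta\operatorname{Cov}(\langle\bar y,c\rangle,\langle y,\bar c\rangle)-\zeta\beta\int\langle c-\bar c,y-\bar y\rangle\,d\nu.$$

By Cauchy–Schwarz, each of the last two terms is at most $\sqrt{\Delta_x\Delta_y}$ in absolute value. The left side has expectation $\lambda^{-2}\mathbb E[\zeta\,\sigma^\top\bar c]$. Thus

$$\mathbb E[\beta\operatorname{Var}\langle y,\bar c\rangle]\le\frac1\lambda+2\sqrt{\mathbb E\Delta_x\,\mathbb E\Delta_y}+\frac1{\lambda^2}\,\mathbb E\sup_x|\sigma^\top c(x)|.\tag{9}$$

The Gaussian process $\sigma^\top c(x)/(\lambda\sqrt I)$ has variance at most $1$, and its increments have standard deviation at most $\|x-x'\|_1$. For $\varepsilon\le1$, the set $\mathcal X$ has an $\varepsilon$-net of size at most $(3/\varepsilon)^d$. Dudley's entropy bound [14] therefore gives

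$$\mathbb E\sup_x|\sigma^\top c(x)|=O\Big(\lambda\sqrt I\Big[1+\int_0^1\sqrt{d\log(3/\varepsilon)}\,d\varepsilon\Big]\Big)=O(\lambda\sqrt{dI}).$$

By (7) and Lemma 7, the right side of (9) is $O(d\sqrt I/\lambda)$. Now (8) gives the claim. ∎

*Proof of Theorem 2.* Since $\mathfrak R_T\le4$, we may assume $\lambda\le T$. By Lemmas 7 and 8, Lemma 6 applies with

$$K=O(d^2T^2/\lambda^3),\qquad K=O(d^2T/\lambda^2),\qquad K=O(d^2\sqrt I/\lambda)$$

in cases (i), (ii) and (iii), respectively. Each stated choice of $\lambda$ gives $TK=O(\lambda)$ and $\lambda\ge\sqrt T$. Hence $T\mathfrak R_T=O((1+\log d)\lambda)$. ∎

**Remark 2** (Scope of the lower bound). Theorem 1 concerns leader schemes and does not hold for all online algorithms. For example, standard exponential weights [15] on a net escapes it.

To see this, take $\theta=\sigma=0$ in Section 4.6 and let $\mu$ be uniform on a $1/T$-net. Draw $x_t$ from $\nu$ at $\tau=0$, and play $(x_t,y(x_t))$. The expected cost is $(W^\beta)'(0)$, and $|(W^\beta)''|\le1/\lambda+4\beta$. The soft minimum introduces an error of $O(1+d\log(3T)/\beta)$. With $\lambda=\sqrt T$ and $\beta=\sqrt{d\log(3T)/T}$, telescoping gives $\mathfrak R_T=O(\sqrt{d\log(3T)/T})$. This method replaces the single minimax oracle call by sampling from up to $(3T)^d$ points.

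## 5 Conclusion

For bounded multipliers and fixed dimension, we have determined the optimal ESA regret of leader schemes in both the horizon and the number of constraints. The exponent $1/9$ of FTPRL can be raised to $1/4$, and to $1/3$ for smooth data on a convex set. No predetermined dual regularizer, combined with a data-independent convex primal perturbation, raises it further. Budget noise restores the exponent $1/2$ for a fixed number of constraints. In our units, its benefit disappears once $I$ is of order $T$ for Lipschitz data, or $T^{2/3}$ for smooth data.

Two questions remain open. One is the optimal dependence of leader schemes on $d$. The other is the exact exponent of dual-deterministic schemes when the data have more than two bounded derivatives.

## References

[1] S. Pan, J. Xu and W. Huang. Online non-convex optimization with long-term non-convex constraints. arXiv:2311.02426.

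[2] S. Mannor, J. N. Tsitsiklis and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 10, 2009.

[3] M. Castiglioni, A. Celli, A. Marchesi, G. Romano and N. Gatti. A unifying framework for online optimization with long-term constraints. *NeurIPS*, 2022.

[4] L. Zhang, H. Liu and X. Xiao. Regrets of proximal method of multipliers for online non-convex optimization with long term constraints. arXiv:2204.10986.

[5] A. Rivera Cardoso, H. Wang and H. Xu. The online saddle point problem and online convex optimization with knapsacks. arXiv:1806.08301.

[6] N. Agarwal, A. Gonen and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.

[7] A. S. Suggala and P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *ALT*, 2020.

[8] A. Cohen and T. Hazan. Following the perturbed leader for online structured learning. *ICML*, 2015.

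[9] J. Negrea, A. Terenin and G. Farina. Anisotropic Gaussian follow-the-perturbed-leader for structured online learning. arXiv:2612.49037.

[10] J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[11] G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763.

[12] J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 22, 2012.

[13] C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

[14] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[15] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
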